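# ON-LINE ESTIMATION OF A SMOOTH REGRESSION FUNCTION UNDER AN UNKNOWN NOISE LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function from a given Hölder ball is observed at $n$ equidistant points with i.i.d. errors. Their law is unknown, apart from a bound on its scale. We construct a recursive estimator that keeps $O(\log n)$ bits in all. Outside an initial layer, it tracks the derivatives at the classical rate for every such law. If the law satisfies the Csörgő–Révész condition with a given constant, as log-concave laws do, the estimator attains the minimax rate of a statistician who knows the law and stores the sample. This rate can be faster by a power of $n$. The same holds for the function itself under symmetric errors, and up to a parametric term under centered errors of bounded variance. For smoothness $\beta>2$, we also give a family of laws, depending on $n$, for which beating the classical rate for the derivatives is possible but requires polynomially many bits.

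## 1. Introduction.

Let the observations

$$X_i=f(t_i)+\xi_i,\qquad t_i=i/n,\quad i=1,\dots,n, \tag{1.1}$$

arrive one at a time. Write $\beta=k+\alpha$ with an integer $k\ge0$ and $\alpha\in(0,1]$. We assume that $f$ belongs to the class $\Sigma=\Sigma(\beta,L)$ of functions on $[0,1]$ such that

$$|f^{(j)}|\le L\quad(0\le j\le k),\qquad |f^{(k)}(t)-f^{(k)}(s)|\le L|t-s|^\alpha .$$

Khasminskii and Liptser [10] considered errors of the form $\sigma(t_i)\xi_i$, with $\sigma$ bounded and $\xi_i$ i.i.d., centered and of unit variance. They proved that a discrete version of the linear filter of [4] satisfies

$$\sup_{f\in\Sigma}\mathsf E\big(\widehat f^{(j)}(t_i)-f^{(j)}(t_i)\big)^2\le Cn^{-\frac{2(\beta-j)}{2\beta+1}},\qquad t_i\ge Cn^{-\frac1{2\beta+1}}\log n, \tag{1.2}$$

for $j=0,\dots,k$. This filter stores only $k+1$ numbers. The choice of its gain was studied in [7].

The rate in (1.2) is optimal for Gaussian noise, but many common laws allow a faster one. If the noise density has a jump at an end of its support, $2\beta+1$ is replaced by $\beta+1$ [12].

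Several estimators adapt to an unknown law. For regression, Jirak, Meister and Reiß [9] treat one-sided errors of unknown sharpness, and Young, Shah and Samworth [14] improve the constant in the classical rate by estimating the score. For a single location parameter, Compton and Valiant [5] reach the Hellinger two-point bound, up to logarithms, for mixtures of symmetric log-concave laws with a common center. Wang and Gao [13] reach it without logarithms for a class containing the symmetric log-concave laws. All these methods work with a stored sample.

Our aim is to show that adaptation to the noise law needs no more memory, in order, than is needed to write down the answer. We replace the rate in (1.2) by the minimax rate of the actual law, with no logarithmic loss, using $O(\log n)$ bits. The class of laws covered is infinite-dimensional, and for the derivatives neither symmetry nor moments are required.

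The estimator updates a polynomial $g_r$ of degree at most $k$ and a gate width $\Delta_r$:

$$(g_{r+1},\Delta_{r+1})=\begin{cases}\big(g_r+\Lambda y,\ \max(\Delta_r/4,d)\big),&\text{if all innovations lie in }[-\Delta_r,\Delta_r),\\ \big(g_r,\ B\Delta_r\big),&\text{otherwise.}\end{cases} \tag{1.3}$$

The innovations are location statistics of blocks of residuals, and $\Lambda y$ interpolates their rounded values. The statistic, the block length and the floor $d$ are learned from the data.

Several ingredients are borrowed. The moving gate is a stochastic form of the zooming quantizer of Brockett and Liberzon [2]. The statistics are M-estimators [8], whose confidence we raise by the usual median device. The link between Hellinger distance and dyadic quantile gaps, and the use of these gaps as weights, appear in [13]; Lemma 5.4 is a version of that link without symmetry. The family in Theorem 2.2 is modelled on the needle problem for data streams [1].

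Section 2 states the results and Section 3 fixes notation. Section 4 bounds the error of (1.3), and Section 5 studies the location statistics. The main theorem is proved in Section 6 and the remaining statements in Section 7.

## 2. Properties of the estimator.

### 2.1. Conventions.

An *on-line estimator with $b$ bits* has a state $S_i=\Phi_i(S_{i-1},X_i)$ taking at most $2^b$ values. Its output at time $t_i$ is a function of $(i,S_i)$.

The errors in (1.1) are i.i.d. with a law $P$ satisfying

$$\mathsf P(|\xi_1|>M)\le 1/8. \tag{2.1}$$

We write $P\in\mathcal C(\Gamma)$ if $P$ has a density $p$ that is positive and locally absolutely continuous on an open interval, vanishes outside it, and satisfies there

$$F(1-F)\,|p'|\le\Gamma p^2\quad\text{a.e.},$$

where $F$ is the distribution function. This is the condition of Csörgő and Révész [6]. All log-concave laws belong to $\mathcal C(1)$, and each beta, gamma or Student law belongs to some $\mathcal C(\Gamma)$; see [11] for a discussion.

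For a law with density $p$, put

$$H(v)=\int\big(\sqrt{p(x+v)}-\sqrt{p(x)}\big)^2dx,$$

$$m_n=\min\Big\{m\ge1:\ m\max_{|v|\le L(m/n)^\beta}H(v)\ge1\Big\},\qquad h_n(P)=\frac{m_n}n .$$

The letters $C,c$ denote positive constants depending only on $\beta,L,M,\Gamma$. In particular, $P$ may vary with $n$.

### 2.2. Formulation of main results.

**Theorem 2.1.** *For every $n\ge2$ there is an on-line estimator with at most $C\log n$ bits, depending only on $n,\beta,L,M,\Gamma$, whose outputs $\widehat f^{(0)},\dots,\widehat f^{(k)},\check f$ have the following property. Assume (2.1), and let either*

(a) *$h=n^{-1/(2\beta+1)}$ and $t_i\ge Ch\log n$; or*

(b) *$P\in\mathcal C(\Gamma)$, $h=h_n(P)$ and $t_i\ge Ch\log^4n$.*

*Then, for all $f\in\Sigma$,*

$$\mathsf E\big(\widehat f^{(j)}(t_i)-f^{(j)}(t_i)\big)^2\le Ch^{2(\beta-j)},\qquad j=1,\dots,k. \tag{2.2}$$

*If $P$ is symmetric about zero, then also*

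$$\mathsf E\big(\check f(t_i)-f(t_i)\big)^2\le Ch^{2\beta}. \tag{2.3}$$

*If $P$ has mean zero and variance $\sigma^2\le M^2$, then also*

$$\mathsf E\big(\widehat f^{(0)}(t_i)-f(t_i)\big)^2\le C\big(h^{2\beta}+\sigma^2/i\big). \tag{2.4}$$

In case (a) the last term of (2.4) is negligible, so the estimator retains (1.2) for i.i.d. errors. The rate in case (b) is optimal for each law separately.

**Proposition 2.1.** *Let $P$ have a density, and let $2\le m_n\le n$. For any $t\in[0,1]$, any $0\le j\le k$, and any estimator $\widetilde f^{(j)}$ that may use $P$ and the whole sample,*

$$\sup_{f\in\Sigma}\mathsf E\big(\widetilde f^{(j)}(t)-f^{(j)}(t)\big)^2\ge c\,h_n(P)^{2(\beta-j)} .$$

For a fixed law, $2\le m_n\le n$ holds for all large $n$. Here are some examples.

| Noise | Order of $H(v)$, $v\downarrow0$ | Order of $h_n(P)$ |
|---|---|---|
| normal, Cauchy | $v^2$ | $n^{-1/(2\beta+1)}$ |
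| triangular | $v^2\log(1/v)$ | $(n\log n)^{-1/(2\beta+1)}$ |
| uniform, exponential | $v$ | $n^{-1/(\beta+1)}$ |
| gamma with shape $a<2$ | $v^a$ | $n^{-1/(a\beta+1)}$ |

Without a restriction on the shape of the law, a small memory can prevent adaptation even when the data permit it.

**Theorem 2.2.** *Let $\beta>2$, $\frac23<\varepsilon<\frac\beta{\beta+1}$ and $1\le j\le k$. Let the noise law be*

$$P_a=(1-n^{-\varepsilon})N(0,1)+n^{-\varepsilon}\delta_a,$$

*with $a\in\mathbb R$ unknown. Consider the maximal quadratic risk for $f^{(j)}(t_i)$ over $f\in\Sigma$ and $a\in\mathbb R$, where $t_i\ge1/2$. For large $n$, with constants that may also depend on $\varepsilon$:*

1. *some estimator based on $X_1,\dots,X_i$ has risk at most $C(n^{\varepsilon-1}\log n)^{2(\beta-j)}$, which is smaller than the bound (1.2) by a power of $n$;*
2. *every on-line estimator with $o(n^{3\varepsilon-2})$ bits has risk at least $c\,n^{-2(\beta-j)/(2\beta+1)}$.*

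**Remark 1.** The memory in Theorem 2.1 has the least possible order. Indeed, with $b$ bits some constant function in $\Sigma$ is at distance at least $L2^{-b}$ from every possible output. We make no claim of optimality for the constants or for the power of the logarithm in the boundary layer.

**Remark 2.** A term of order $1/i$ in (2.4) is unavoidable near any centered $P\in\mathcal C(\Gamma)$. With $\eta=1/(2\sqrt i)$, the density $p\,(1+\eta(2F-1))$ defines a law in $\mathcal C(14\Gamma+3)$ with mean $a=\eta\int F(1-F)\,dx$. Its $\chi^2$-divergence from $P$ is $1/(12i)$. Hence $i$ observations cannot reliably distinguish $f\equiv0$ with noise $P$ from $f\equiv a$ with the centered version of this law.

**Remark 3.** The proof of Lemma 4.1 below uses only independence and accuracy on each block. With the arithmetic mean as the statistic, it gives (1.2) for the errors $\sigma(t_i)\xi_i$ of [10]. In that model, however, no estimator can combine (1.2) with Theorem 2.1(b).

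To see this, we argue as in [3]. Let $\xi_i+1$ be standard exponential. Compare $(f,\sigma)=(0,1)$ with $(f_1,1+f_1)$, where $f_1$ is the bump (7.1) of width $h=\eta(\log n/n)^{1/(2\beta+1)}$. The likelihood ratio has second moment $\prod_i(1-f_1^2(t_i))^{-1}\le n^{C\eta}$ for $\eta\le1$. Suppose the risk at $(0,1)$ beats (1.2) by a power of $n$. For small $\eta$, the Cauchy–Schwarz inequality then forces a bias of order $h^{\beta-j}$ at the alternative, which contradicts (1.2).

## 3. Notations and Preliminaries.

After rescaling the data we may take $L=1$. All outputs will be projected onto $[-1,1]$, so we may also assume that $n$ is large. We write $\|Z\|=(\mathsf EZ^2)^{1/2}$.

A *probe of length $m$* is a function $T:\mathbb R^m\to\mathbb R$ that is nondecreasing in each coordinate and commutes with the addition of a constant. Thus

$$T(x)+\min_iu_i\le T(x+u)\le T(x)+\max_iu_i. \tag{3.1}$$

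The probe is *$(\delta,\theta)$-accurate* if $\mathsf P(|T(\xi)-\theta|\le\delta)\ge3/4$, where $\xi$ is a block of $m$ errors.

Let $\psi$ be a nondecreasing right-continuous function with finitely many values, and let $\min\psi<\gamma\le\max\psi$. The relation

$$T_{\psi,\gamma}(x)\ge z\iff \frac1m\sum_{i=1}^m\psi(x_i-z)\ge\gamma \tag{3.2}$$

defines a probe. One running sum suffices to compare it with a number $z$ chosen in advance. We never need more than such comparisons. For $\psi=1_{[0,\infty)}$ and $\gamma=2^{-l}$, the probe is an upper sample quantile, denoted by $Q_{m,l}$.

Let $e$ be the sum of $f\in\Sigma$ and a polynomial of degree at most $k$. Given $0<\ell\le1$, put $|e|_a=\sum_{j=0}^k\ell^j|e^{(j)}(a)|$ and $\tau_\rho=a+\rho\ell/(k+1)$, $\rho=0,\dots,k$. For $t\in[a,a+\ell]$ and any interval $I\subset[a,a+\ell]$,

$$\ell^j|e^{(j)}(t)|\le|e|_a+\ell^\beta,\qquad \operatorname{osc}_Ie\le\frac{|I|}\ell\,|e|_a+2\ell^\beta, \tag{3.3}$$

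$$|e|_a+|e|_{a+\ell}\le C_0\big(\max_\rho|e(\tau_\rho)|+\ell^\beta\big), \tag{3.4}$$

provided the points involved lie in $[0,1]$. Here $C_0\ge2$ depends only on $k$. Indeed, the $j$th derivative of the Taylor remainder at $a$ is bounded by $\ell^{\beta-j}$. For the Taylor polynomial, (3.3) is immediate, and (3.4) follows from the equivalence of norms in dimension $k+1$.

Fix a power of four $B\ge8C_0^2$, put $W=B^2$, and fix an odd $K$ with $(k+1)e^{-K/8}\le B^{-9}$. For a probe $T$, let $\widetilde T$ be the median of its values on $K$ consecutive blocks. This is a probe of length $Km$.

## 4. Upper bound for tracking error.

### 4.1. The filter.

Take a probe $T$ of length $m$, a floor $d\in[n^{-\beta},1]$ and a starting time $a_0$ on the design grid. Put $\ell=(k+1)WKm/n$, $g_0=0$ and $\Delta_0=d$.

Cycle $r$ starts at $a_r=a_0+r\ell$. It has nodes $\tau_\rho=a_r+\rho\ell/(k+1)$ and windows $I_\rho=[\tau_\rho,\tau_\rho+Km/n]$, $\rho=0,\dots,k$. The innovation $Y_\rho$ is the value of $\widetilde T$ on the $Km$ residuals $X_i-g_r(t_i)$ that follow $\tau_\rho$.

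Let $y_\rho$ be $Y_\rho$ rounded down to a multiple of $\Delta_r/W$, and let $\Lambda y$ be the polynomial of degree at most $k$ with values $y_\rho$ at the nodes. At the end of the cycle apply (1.3). The cycle is *accepted* in the first case of (1.3) and *rejected* in the second.

The update requires only the comparison of $T$, on each block, with $2W+1$ numbers known at the start of the cycle. We write $g^{(j)}(t)=g_r^{(j)}(t)$ for $a_r\le t<a_{r+1}$.

### 4.2. Stability and boundary layer.

Let $A\ge\beta+3$ be an integer constant, to be specified in Section 5. Let $N=\lceil C\log n\rceil$, with $C$ sufficiently large in terms of $\beta$ and $A$.

**Lemma 4.1.** *Let $\kappa\ge1$. Suppose that $T$ is $(\kappa d,\theta)$-accurate and $(m/n)^\beta\le\kappa d$. Put*

$$e_r=f+\theta-g_r,\qquad E_r=|e_r|_{a_r},\qquad V_r=\Delta_r+B^2E_r^2/\Delta_r .$$

*There are $C_1,\lambda_\kappa\ge1$, depending only on $\beta$ and $\kappa$, such that:*

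1. *$\|E_r\|\le\|V_r\|\le(3/4)^rV_0+4C_1d$;*
2. *if $|\theta|\le n^A$, then with probability at least $1-n^{-2\beta-1}$ at least $0.9N$ of the first $N$ cycles satisfy both $\max_\rho|Y_\rho|<\lambda_\kappa d$ and $\sup_{[a_r,a_{r+1}]}|e_r|\le\lambda_\kappa d$.*

*Proof.* In this proof $C$ depends only on $\beta,\kappa$. Call a cycle *good* if $|\widetilde T(\xi)-\theta|\le\kappa d$ for the errors of each of its windows. This event is independent of the past. By Hoeffding's inequality it fails with probability at most $(k+1)e^{-K/8}\le B^{-9}$.

We drop the index $r$ and mark the next values by primes. Since $\ell^\beta\le Cd$, (3.1) and (3.3) give, in a good cycle,

$$|Y_\rho-e(\tau_\rho)|\le E/W+Cd. \tag{4.1}$$

*A good accepted cycle.* By (3.4) and (4.1), $E'\le C_0(E+\Delta)/W+Cd$. Since $\Delta'=\max(\Delta/4,d)$,

$$V'\le\frac\Delta4+\frac{12C_0^2B^2}{W^2}\cdot\frac{E^2+\Delta^2}\Delta+Cd\le\frac V2+Cd .$$

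*A good rejected cycle.* Here $\Delta\le\max|Y_\rho|\le2E+Cd$. Squaring and using $\Delta\ge d$, we get $\Delta\le8E^2/\Delta+Cd$. Also $E'\le C_0E+Cd$. Therefore

$$V'=B\Delta+BE'^2/\Delta\le(8B+2C_0^2B)E^2/\Delta+Cd\le V/2+Cd .$$

*An arbitrary cycle.* The gate ensures $E'\le C_0(E+\Delta)+Cd$, while $\max(\Delta/4,d)\le\Delta'\le B\Delta$. Hence $V'\le B^4V+Cd$.

Together these bounds give

$$V_{r+1}\le Z_rV_r+C_1d, \tag{4.2}$$

where $Z_r=1/2$ in a good cycle and $Z_r=B^4$ otherwise. The factor $Z_r$ is independent of $V_r$, and $\|Z_r\|\le1/2+B^{-1/2}\le3/4$. As $E_r\le V_r$, the first assertion follows.

For the second, put $U_r=\log\max\{1,V_r/(4C_1d)\}$. By (4.2), a bad cycle increases $U_r$ by at most $\log(B^4+1)\le B$. A good cycle does not increase it, and decreases it by at least $\log(8/5)>1/3$ if $V_r>8C_1d$.

Let $N_b$ be the number of bad cycles among the first $N$. Since $U_N\ge0$, at most $3U_0+4BN_b$ of these $N$ cycles are bad or have $V_r>8C_1d$. We have $E_0\le k+1+n^A$, so $3U_0\le N/20$ by the choice of $N$. By Hoeffding's inequality, $N_b\le N/(80B)$ with probability at least $1-e^{-cN}$. In all remaining cycles, (3.3) and (4.1) give the required bounds. □

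### 4.3. Testing a probe.

The filter can check a probe without knowing the noise law. Given $T$ and $d=(m/n)^\beta$, run $N$ cycles on new data. We say that $T$ *passes* if, in at least $0.9N$ cycles, all innovations lie in $[-\lambda_1d,\lambda_1d)$.

**Lemma 4.2.** *For any noise law, each of the following errors has probability at most $n^{-2\beta-1}$:*

1. *$T$ fails, although it is $(d,\theta)$-accurate for some $|\theta|\le n^A$;*
2. *$T$ passes, although $\widetilde T$ is not $(C_2d,\theta)$-accurate for any $|\theta|\le n^{C_2}$.*

*Here $C_2$ is a sufficiently large constant.*

*Proof.* The first bound is contained in Lemma 4.1.

For the second, let $\theta$ be a median of $\widetilde T(\xi)$. Suppose that, for some cycle and some possible value of $g_r$, the innovations all lie in $[-\lambda_1d,\lambda_1d)$ with conditional probability at least $3/4$. Put $e=f+\theta-g_r$ and $E=|e|_{a_r}$. By (3.1), each interval

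$$\big[-\lambda_1d-\max_{I_\rho}e,\ \ \lambda_1d-\min_{I_\rho}e\big] \tag{4.3}$$

contains $\widetilde T(\xi)-\theta$ with probability at least $3/4$. It therefore contains the median $0$. Hence, on $I_\rho$,

$$|e|\le\lambda_1d+\operatorname{osc}_{I_\rho}e\le E/W+Cd .$$

Now (3.4) and $W\ge2C_0$ give $E\le Cd$. The intervals (4.3) thus lie in $[-Cd,Cd]$, so $\widetilde T$ is $(Cd,\theta)$-accurate. During the test $\Delta_r\le B^N$, so $|g_r|\le n^C$, and consequently $|\theta|\le n^C$.

In the situation of item 2, then, all these conditional probabilities are below $3/4$. Azuma's inequality bounds the probability of passing by $e^{-cN}$. □

### 4.4. Measuring the noise.

Let a *pilot* probe with floor $d^*$ satisfy the assumptions of Lemma 4.1, with constant $\kappa$ and center $|\theta^*|\le n^A$. Let $\Psi$ be a coordinatewise nondecreasing function of a block no longer than one pilot cycle.

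To *vote at $x$*, restart the pilot filter and run it for $N$ cycles. In each cycle apply $\Psi$ to the first block of residuals. Answer "yes" if $\Psi\ge x$ in more than half of the cycles.

To *measure* $\Psi$, use such votes for bisection on the grid of mesh $n^{-A}$ in $[-n^A,n^A]$, counting the left end as "yes" and the right end as "no". After $C\log n$ votes we have a "yes" point whose right neighbour is a "no" point. This point is the result.

**Lemma 4.3.** *Let $-n^A<x_-\le x_+<n^A$, and suppose that*

$$\mathsf P\big(\Psi(\xi-\theta^*-\lambda_\kappa d^*)\ge x_-\big)\ge\tfrac34,\qquad \mathsf P\big(\Psi(\xi-\theta^*+\lambda_\kappa d^*)\le x_+\big)\ge\tfrac34 .$$

*Then the result lies in $[x_--n^{-A},x_+]$ with probability at least $1-Cn^{-2\beta-1}\log n$.*

*Proof.* Consider a vote at $x\le x_-$. By Hoeffding's inequality, the first event above occurs in at least $0.7N$ cycles, except with probability $e^{-cN}$. The residuals equal $\xi_i-\theta^*+e_r(t_i)$. By Lemma 4.1 and monotonicity, $\Psi\ge x$ in at least $0.6N$ cycles, except with probability $2n^{-2\beta-1}$. In the same way, a vote at $x>x_+$ gives "no". It remains to sum the error probabilities over the votes. □

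## 5. Upper bounds for errors of probes.

Put $d_\nu=(2^\nu/n)^\beta$, and let $\bar\nu$ be the least integer with $2^{\bar\nu}\ge n^{2\beta/(2\beta+1)}$.

### 5.1. An arbitrary law.

Let $\psi_0$ be the projection onto $[-4M,4M]$. The *default probe* is $T_{\psi,0}$ of length $m=2^{\bar\nu}$, where $\psi(x)=\psi_0(d\lfloor x/d\rfloor)$ and $d=d_{\bar\nu}$.

**Lemma 5.1.** *Under (2.1), the default probe is $(Cd_{\bar\nu},\theta)$-accurate for some $|\theta|\le2M$.*

*Proof.* The function $z\mapsto\mathsf E\psi_0(\xi_1-z)$ has slope at most $-7/8$ on $[-3M,3M]$, and its absolute value at $0$ is at most $3M/2$. It therefore has a root $\theta\in[-2M,2M]$. Since $\psi_0(x-d)\le\psi(x)\le\psi_0(x)$, (3.2) and Chebyshev's inequality give accuracy $d+16M/\sqrt m\le Cd$. □

### 5.2. Laws from $\mathcal C(\Gamma)$.

Let $P\in\mathcal C(\Gamma)$. For $l\ge1$ define

$$1-F(q_l)=2^{-l},\qquad s_l=\frac{2^{-l}}{p(q_l)},\qquad J_\nu=\sum_{l=1}^\nu2^{-l}s_l^{-2}.$$

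**Lemma 5.2.** *There are $\varepsilon_0\in(0,1)$ and $D\ge1$, depending only on $\Gamma$, such that*

$$1-F(x)\le\tfrac32\,2^{-l},\qquad p(x)\ge c\,2^{-l}/s_l\qquad\text{for }|x-q_l|\le\varepsilon_0s_l, \tag{5.1}$$

$$s_l/D\le s_{l+1}\le Ds_l,\qquad 4s_l/D\le q_{l+1}-q_l\le Ds_l/2. \tag{5.2}$$

*Proof.* The derivative of $v\mapsto\log p(F^{-1}(1-v))$ is bounded in absolute value by $\Gamma/(v(1-v))$. Hence, on the interval where $2^{-l-1}\le1-F\le3\cdot2^{-l-1}$, the density is within a factor $3^{4\Gamma}$ of $p(q_l)$. This interval has mass $2^{-l-1}$ on each side of $q_l$, so both sides have length comparable with $s_l$. Its right end is $q_{l+1}$. □

By (2.1), $q_1,q_2\in[-M,M]$. Thus $s_1\le C$ and $|q_l|+s_l\le C^l$. We now fix $A$ so that $|q_l|+s_l\le n^A/4$ whenever $2^l\le16n$. The same bound holds for the reflected law, so

$$\mathsf P\big(\max_{i\le n}|\xi_i|>n^A/4\big)\le1/4. \tag{5.3}$$

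**Lemma 5.3.** *Let $l$ range over a finite set, and let*

$$\psi(x)=\sum_lw_l1\{x\ge x_l\},\qquad |x_l-q_l|\le\varepsilon_0s_l/2,\qquad 1/D\le w_ls_l\le D .$$

*Put $s=\min_ls_l$, $J=\sum_l2^{-l}s_l^{-2}$, $\mu(z)=\mathsf E\psi(\xi_1-z)$ and $\delta_m=C_3(mJ)^{-1/2}$, with $C_3$ sufficiently large. Then $\mu'(z)\le-cJ$ for $|z|\le\varepsilon_0s/2$. If $|z|+2\delta_m\le\varepsilon_0s/2$, then*

$$\mathsf P\Big(\mu(z+\delta_m)<\frac1m\sum_{i=1}^m\psi(\xi_i-z)<\mu(z-\delta_m)\Big)\ge\frac78, \tag{5.4}$$

*and the probe $T_{\psi,\mu(z)}$ of length $m$ is $(\delta_m,z)$-accurate.*

*Proof.* For $|z|\le\varepsilon_0s/2$, (5.1) gives $-\mu'(z)=\sum_lw_lp(x_l+z)\ge cJ$ and

$$\mathsf E\psi^2(\xi_1-z)\le C\sum_{l,l'}\frac{2^{-\max(l,l')}}{s_ls_{l'}}=C\sum_{l,l'}2^{-|l-l'|/2}\,\frac{2^{-l/2}}{s_l}\,\frac{2^{-l'/2}}{s_{l'}}\le CJ .$$

Chebyshev's inequality now gives (5.4) whenever $|z|+\delta_m\le\varepsilon_0s/2$. Applying it at $z\pm\delta_m$ and using (3.2), we obtain the last assertion. □

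Taking a single level, we find that

$$Q_{m,l}\ \text{ is }\ \big(C_3s_l\sqrt{2^l/m},\ q_l\big)\text{-accurate whenever } m\ge C2^l. \tag{5.5}$$

**Lemma 5.4.** *If $2^\nu H(v)\ge6$, then $2^\nu v^2J_\nu\ge c$ for $P$ or for its reflection.*

*Proof.* We may take $v>0$. Mark the quantities of the reflected law by a superscript minus. If $v>\varepsilon_0\min(s_\nu,s_\nu^-)$, the last term of $J_\nu$ or $J_\nu^-$ gives the claim.

Otherwise let $I=[-q_\nu^-,q_\nu]$. Where $x$ or $x+v$ lies outside $I$, bound the integrand of $H(v)$ by $p(x)+p(x+v)$. By (5.1), these points contribute at most $5\cdot2^{-\nu}$. By the Cauchy–Schwarz inequality, the other points contribute at most $\frac{v^2}4\int_Ip'^2/p$. On $[q_l,q_{l+1}]$ we have $|p'|/p\le\Gamma p/(F(1-F))\le C/s_l$, and similarly in the lower tail. Therefore

$$6\le2^\nu H(v)\le5+C2^\nu v^2(J_\nu+J_\nu^-). \qquad\square$$

## 6. Proof of Theorem 2.1.

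### 6.1. Construction.

A probe of *index* $\nu$ has length $2^\nu$ or $K2^\nu$ and is used with floor $d_\nu$. Call it *valid* if it is $(\kappa d_\nu,\theta)$-accurate for some $|\theta|\le n^\kappa$. Here $\kappa\ge\max(C_2,K^\beta)$ is a constant large enough to make the default probe valid.

The following procedure selects a probe. Each test and each vote uses new observations.

**Step 1.** For $\nu=1,\dots,\bar\nu-1$, test $Q_{2^\nu,1},\dots,Q_{2^\nu,\nu}$ in turn. Stop at the first probe $T$ that passes, and take $\widetilde T$ as the pilot. If none passes, take the default probe. Let $\nu^*$ be the index of the pilot, $m^*=2^{\nu^*}$ and $d^*=d_{\nu^*}$.

**Step 2.** Let $\widehat q_l$ denote the result of measuring $Q_{m^*,l}$. Obtain $\widehat q_1$. Then, for $\nu=1,\dots,\nu^*-1$, do the following.

1. Obtain $\widehat q_{\nu+1}$. Abandon Step 2 if $\widehat q_{\nu+1}\le\widehat q_\nu$.
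2. Let $\widehat s_\nu$ be the largest integer power of two not exceeding $\widehat q_{\nu+1}-\widehat q_\nu$. Abandon Step 2 if $\nu\ge2$ and $\widehat s_\nu/\widehat s_{\nu-1}\notin[D^{-3},D^3]$.
3. Round $\widehat q_\nu$ down to a multiple $x_\nu$ of $\varepsilon_0\widehat s_\nu/(4D)$. Append $(x_\nu,\widehat s_\nu)$ to a table and forget $\widehat q_\nu$.
4. Put $\psi(x)=\sum_{l\le\nu}\widehat s_l^{\,-1}1\{x\ge x_l\}$. Measure the average of $\psi$ over a block of length $m^*$, and call the result $\gamma$.
5. If $0<\gamma\le\max\psi$, test the probe $T=T_{\psi,\gamma}$ of length $2^\nu$. If it passes, select $\widetilde T$ and stop.

If Step 2 selects nothing, select the pilot.

We run this procedure in parallel on $(X_i)$ and on $(-X_i)$. Each branch then starts a *working filter* with its selected probe. The outputs of the second branch are taken with the opposite sign. A third working filter runs from time zero with the default probe.

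For each working filter, let $t_{i_0}$ be the end of its first $\lceil C\log n\rceil$ cycles, with $C$ sufficiently large. The filter is *ready* when $i\ge2i_0$. Its outputs are

$$\widehat f^{(j)}=g^{(j)}\quad(j\ge1),\qquad \check f=\frac{g-g^-}2,\qquad \widehat f^{(0)}(t_i)=g(t_i)+\frac1{i-i_0}\sum_{i_0<u\le i}\big(X_u-g(t_u)\big). \tag{6.1}$$

Here $g^-$ comes from a copy of the same filter run on the negated data. In the last sum, $X_u$ is truncated at $\pm n^\beta$ and each term is rounded to a multiple of $n^{-\beta}$.

A working filter or its copy is switched off, and returns zero, if its gate exceeds $n^{A'}$ for a sufficiently large constant $A'$. The estimator reports the outputs of a ready filter of smallest index, projected onto $[-1,1]$. It reports zero if no filter is ready.

### 6.2. Memory.

In every filter $\Delta_r/d$ is a power of four, so each $y_\rho$ is a multiple of $d/W$. The nodes of successive cycles form an arithmetic progression. A polynomial of degree at most $k$ with integer values at $k+1$ consecutive integers has integer values at all integers. Hence $g_r$ is described exactly by $k+1$ integers. They are bounded by $n^C$, because the gate is.

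Each running sum in (3.2) or (6.1) has at most $n^C$ possible values. So does each counter and each grid point. Only a bounded number of these quantities is kept at a time.

It remains to count the tables. The first entry has at most $n^C$ possible values. The checks in Step 2 imply $|x_\nu-x_{\nu-1}|\le C\widehat s_\nu$. Thus, given one entry, the next has only a bounded number of possible values. There are at most $n^CC^{\log_2n}$ tables, which is polynomial in $n$. The whole state therefore fits into $C\log n$ bits.

### 6.3. The selected index.

There are at most $C\log^2n$ tests and measurements. Apply Lemmas 4.2 and 4.3 conditionally on the past. Outside an event of probability $Cn^{-2\beta}$, none of the conclusions that we use from them fails. We work outside this event in the present subsection. In particular, all pilots and selected probes are valid, whatever the noise law.

**Lemma 6.1.** *If $P\in\mathcal C(\Gamma)$, one of the branches selects a probe with $2^\nu\le Cm_n$ within $Cm_n\log^4n$ observations, provided the sample is that long.*

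*Proof.* Let $\nu_0$ be the least integer with $2^{\nu_0}\ge6m_n$. By the definition of $m_n$, we have $2^{\nu_0}H(v)\ge6$ for some $|v|\le d_{\nu_0}$. By Lemma 5.4, after passing to the second branch if necessary,

$$2^{\nu_0}J_{\nu_0}\ge c\,d_{\nu_0}^{-2}. \tag{6.2}$$

*Duration.* By (6.2), some $l\le\nu_0$ satisfies $2^ls_l^2\le C\nu_02^{\nu_0}d_{\nu_0}^2$. By (5.5), $Q_{2^\nu,l}$ is $(d_\nu,q_l)$-accurate as soon as $2^\nu\ge C\nu_02^{\nu_0}$. Hence $m^*\le Cm_n\log n$. Step 1 uses at most $Cm^*\log^2n$ observations, and Step 2 at most $Cm^*\log^3n$. This gives the stated duration.

*Reduction.* By (6.2), there is an integer constant $R_1$ such that $\nu_1=\nu_0+R_1$ satisfies

$$C_3(2^{\nu_1}J_{\nu_1})^{-1/2}\le d_{\nu_1}. \tag{6.3}$$

Let $R_2$ be a further large constant, and put $\eta=2^{-R_2/2}$. The constants $C$ below do not depend on $R_2$. The selected index never exceeds $\nu^*$, so we may assume that $\nu^*>\nu_1+R_2$. We show that Step 2 then selects an index at most $\nu_1$.

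*The table.* For $l\le\nu_1+1$, the probe $Q_{m^*/2,l}$ failed in Step 1. Thus it is not $(d_{\nu^*-1},q_l)$-accurate, and (5.5) gives

$$d^*\le Cs_l\sqrt{2^l/m^*}\le C\eta s_l. \tag{6.4}$$

Let $\theta^*$ be the center of the pilot. By (5.3) or Lemma 5.1, $|\theta^*|\le n^A/3$. From Lemma 4.3, (5.5) and (6.4),

$$|\widehat q_l+\theta^*-q_l|\le C\eta s_l,\qquad l\le\nu_1+1 .$$

For small $\eta$, the difference $\widehat q_{l+1}-\widehat q_l$ is therefore within a factor two of $q_{l+1}-q_l$. By (5.2),

$$1/D\le\widehat s_l/s_l\le D,\qquad |x_l+\theta^*-q_l|\le\varepsilon_0s_l/2,\qquad l\le\nu_1 .$$

In particular, Step 2 is not abandoned at any $\nu\le\nu_1$.

*The level $\gamma$.* Suppose that Step 2 reaches $\nu_1$. Lemma 5.3 applies to $\psi(\cdot-\theta^*)$ with $J=J_{\nu_1}$, and we use its notation. Put $\zeta=\lambda_\kappa d^*+\delta_{m^*}$. Since $J\ge2^{-l}s_l^{-2}$ for every $l\le\nu_1$, (6.4) gives $\zeta\le C\eta s$. Apply (5.4) at $z=\pm\lambda_\kappa d^*$, and then Lemma 4.3, noting that $\max\psi\le Cn^\beta\log n<n^A$. We obtain

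$$\mu(\zeta)-n^{-A}\le\gamma\le\mu(-\zeta).$$

Since $J\ge c$ and $\zeta\ge n^{-\beta}$, the bound on $\mu'$ shows that $\gamma=\mu(z_0)$ for some $|z_0|\le2\zeta$.

*The test.* Let $m=2^{\nu_1}$. By (6.3) and (6.4), $\delta_m\le d_{\nu_1}\le d^*\le C\eta s$. Hence $|z_0|+2\delta_m\le\varepsilon_0s/2$ for small $\eta$. By Lemma 5.3, the probe $T_{\psi,\gamma}$ is $(d_{\nu_1},\theta^*+z_0)$-accurate. Since $|\theta^*+z_0|\le n^A$, it passes. □

### 6.4. Risk.

Consider a working filter with a valid probe of index $\nu$ and center $\theta$. Condition on the past at its starting time. The later errors are still i.i.d., and $V_0\le n^C$. Ignoring the switch-off rule for the moment, Lemma 4.1 and (3.3) give

$$\big\|(f+\theta-g)^{(j)}(t_i)\big\|\le C(2^\nu/n)^{\beta-j},\qquad i\ge i_0,\quad 0\le j\le k. \tag{6.5}$$

Also $\|\Delta_r\|\le\|V_r\|\le n^C$. By Markov's inequality, for large $A'$ the filter is ever switched off with probability at most $n^{-2\beta}$.

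For $j\ge1$, (6.5) bounds the error of $\widehat f^{(j)}$. If $P$ is symmetric, then $g^-$ tracks $-f+\theta$ with the same $\theta$, so $\|\check f(t_i)-f(t_i)\|\le Cd_\nu$.

If $P$ is centered with variance $\sigma^2\le M^2$, then $\theta$ cancels in the last formula of (6.1). Truncation does not increase the variance of $X_u$, and it changes the mean by at most $\mathsf EX_u^2/n^\beta\le Cn^{-\beta}$. By Minkowski's inequality,

$$\|\widehat f^{(0)}(t_i)-f(t_i)\|\le Cd_\nu+\sigma\sqrt{2/i},\qquad i\ge2i_0 .$$

In case (a), the default filter is ready at time $t_i$. In case (b), the filter from Lemma 6.1 is ready. So, outside an event of probability $Cn^{-2\beta}$, the reported filter has a valid probe with $2^\nu\le Cnh$ and has not been switched off.

For each of the three working filters, the index, validity and time of readiness are determined at its starting time. We may therefore add their three conditional bounds. The exceptional event contributes at most $Cn^{-2\beta}\le Ch^{2(\beta-j)}$, since the outputs are bounded. This proves (2.2)–(2.4). □

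## 7. Proofs of Proposition 2.1 and Theorem 2.2.

### 7.1. Proof of Proposition 2.1.

Choose a smooth $\varphi$ supported in $(-1/2,1/2)$, with $\varphi^{(j)}(0)\ne0$ and with all derivatives of orders $0,\dots,k+1$ bounded by $1/2$. Put $m=m_n-1$, $h=m/n$ and

$$f_0=0,\qquad f_1(u)=h^\beta\varphi\big((u-t)/h\big). \tag{7.1}$$

Both functions belong to $\Sigma$. They differ at no more than $m$ design points, and $H(f_1(t_i))<1/m$ at each of them. The Hellinger affinity of the two sample laws is thus at least $(1-1/(2m))^m\ge1/2$, so their total variation distance is at most $7/8$. Le Cam's two-point bound gives a maximal risk of at least $c(f_1^{(j)}(t))^2$. It remains to note that $h\ge h_n(P)/2$. □

### 7.2. Proof of Theorem 2.2.

*1.* Take the last $m=\lceil Cn^\varepsilon\log n\rceil$ observations, and put $h=m/n$ and $\delta=h^\beta$. Since $\varepsilon<\beta/(\beta+1)$, we have $m\delta\le n^{-c}$. Say that a polynomial $g$ of degree at most $k$ *covers* observation $u$ if $|X_u-g(t_u)|\le\delta$. Choose $g$ covering the largest number of observations, and project $g^{(j)}(t_i)$ onto $[-1,1]$.

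Consider $R$ observations whose errors come from the Gaussian component. Among them choose $k+1$ with the largest absolute Vandermonde determinant. By Cramer's rule, the corresponding Lagrange polynomials are bounded by one at all $R$ design points. If one polynomial covers all $R$ observations, each of them must lie within $(k+2)\delta$ of the interpolant through the chosen ones. This has probability at most $(C\delta)^{R-k-1}$. For a large constant $R$, the union over all such sets has probability at most

$$m^{k+1}(Cm\delta)^{R-k-1}\le n^{-2\beta}.$$

Split the window into $2k+1$ equal parts. By Chernoff's bound, except with probability $n^{-2\beta}$, each part contains more than $R$ observations whose error is the atom $a$. The Taylor polynomial of $f+a$ covers all of these. Since $g$ covers fewer than $R$ other observations, it misses fewer than $R$ of them.

Hence $|g-f-a|\le\delta$ at some point of each part. Interpolation at the points of the odd-numbered parts gives $|g^{(j)}(t_i)-f^{(j)}(t_i)|\le Ch^{\beta-j}$. The exceptional events add at most $Cn^{-2\beta}$ to the risk.

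*2.* Put $\pi=n^{-\varepsilon}$, fix $f$, and draw $a$ from $N(0,1)$. Generate the errors from independent standard normal variables $\zeta_u$ by replacing each with $a$ with probability $\pi$. Let $u_1>u_2>\dots$ be the replacement times up to $i$, and put $u_0=i+1$. Let $\Pi_r$ be the law of the state $S_i$ when only the $r$ latest replacements are made.

To compare $\Pi_r$ with $\Pi_{r+1}$, condition on $u_1,\dots,u_r$. If there are fewer than $r$ replacements, the two experiments coincide. Let $S$ be the state at time $u_r-1$ under purely Gaussian noise.

In the first experiment, the pair formed by the state at time $u_r-1$ and the atom is distributed as $(S,\zeta)$, with $\zeta$ an independent standard normal variable. In the second, given $u_{r+1}=u$, it is distributed as $(S,\zeta_u)$. In both, the final state is obtained from this pair by the same Markov kernel.

Each value of $u_{r+1}$ has conditional probability $\pi_u\le\pi$. Since the $\zeta_u$ are independent and $S$ has at most $2^b$ values, the mutual informations satisfy $\sum_uI(S;\zeta_u)\le b\log2$. By the Pinsker and Cauchy–Schwarz inequalities,

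$$\operatorname{TV}(\Pi_r,\Pi_{r+1})\le\mathsf E\sum_u\pi_u\sqrt{I(S;\zeta_u)/2}\le\sqrt{\pi b}.$$

With probability $1-o(1)$ there are at most $2n\pi$ replacements. Thus the law of $S_i$, averaged over $a$, differs from its law under Gaussian noise by at most

$$C\sqrt{bn^2\pi^3}+o(1)=o(1)$$

in total variation, uniformly in $f$.

Take the pair (7.1) for standard Gaussian noise, so that $h$ is of order $n^{-1/(2\beta+1)}$. The two averaged laws of $S_i$ are at total variation distance at most $7/8+o(1)$. The two-point bound now gives the second assertion. □
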